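# Shortest stalls, and subquadratic expected stalls from pricing information alone, in the network simplex algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the network simplex algorithm for an uncapacitated network with $n$ nodes and $m$ arcs, at a strongly feasible basis with $k$ degenerate arcs. Given a negative cost augmenting cycle, at most $k$ consecutive degenerate pivots are needed. Aghababazadeh and Rostamy-Malkhalifeh stated the same bound for a rule that uses no such cycle. We first replace $k$ by the exact minimum for each instance, which a polynomial-time rule attains when it may read all costs. We then study rules that see only the eligible arcs and their reduced costs. For these rules the bound $k$ is impossible, and the best valid bound known to us is quadratic. We give a randomized rule of this kind whose expected number of consecutive degenerate pivots is at most $\sqrt2\,k^{3/2}$ for real costs, and $O(k^{4/3}(\log m\,\log(mC))^{1/3})$ for integer costs with a known bound $C$ on their absolute values.

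*Keywords*: Network simplex algorithm; Degeneracy; Strongly feasible basis; Stalling; Randomized pivot rule.

## 1 Introduction

Strongly feasible bases keep the network simplex algorithm from cycling [6], but they still allow exponentially many consecutive degenerate pivots. Cunningham [7] showed that the least recently considered (LRC) rule and related rules prevent this stalling. Goldfarb, Hao and Kai [12] obtained the bound $k(k+1)/2$, where $k$ is the number of degenerate basic arcs. Ahuja, Orlin, Sharma and Sokkalingam [2] lowered it to $k$ by first finding a negative cost augmenting cycle. Linear bounds are now known for all linear programs, but they too need a guide: an improving feasible direction [14], a shadow edge [3], or an optimal dual solution [16].

Aghababazadeh and Rostamy-Malkhalifeh [1] stated the bound $k$ for a rule that only scans the eligible arcs. Their statement raises two questions: how few degenerate pivots are possible, and how few are possible without a guide? Our results, for uncapacitated networks and strongly feasible bases, are as follows.

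1. If all costs may be read, a polynomial-time rule makes the least possible number of consecutive degenerate pivots on every instance. This number never exceeds $k$ (Theorem 4.1).
2. The argument of [1] is not valid. A rule that sees only which arcs are eligible, and how those leaving the same component compare, needs $\Omega(k^2)$ pivots in the worst case (Theorem 5.1). Even a *pricing rule*, which sees the reduced costs of the eligible arcs, cannot guarantee $k$ (Theorem 5.2). Both bounds allow randomization.
3. A randomized pricing rule makes at most $\sqrt2\,k^{3/2}$ consecutive degenerate pivots in expectation for real costs. For integer costs with a known bound $C$, it makes $O(k^{4/3}(\log m\,\log(mC))^{1/3})$ in expectation (Theorem 6.4).

The first result strengthens the bound $k$. The third is the main technical result. It is not linear, but as far as we know it is the first valid subquadratic bound for a pricing rule.

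## 2 The network simplex algorithm for minimum cost flows

Let $G=(N,A)$ be a connected directed network with $n$ nodes and $m\ge2$ arcs. The problem is

$$\min\sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{s.t.}\quad\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i\ \ (i\in N),\qquad x\ge0.$$

A basis is a rooted spanning tree $T$. Its dual values $\pi$ vanish at the root and satisfy $\pi_i-\pi_j=c_{ij}$ on $T$. The *violation* of an arc $e=(i,j)$ is $g_T(e)=\pi_i-\pi_j-c_{ij}$, which is minus the cost of its pivot cycle. The arc is *eligible* if $g_T(e)>0$. Only eligible arcs may enter.

A basic arc with zero flow is *degenerate*. A feasible basis is *strongly feasible* if all its degenerate arcs point towards the root. The leaving arc can always be chosen to preserve this property [6], and we choose it so unless we say otherwise.

A *stall* starts at a strongly feasible basis $T_0$. It ends with a nondegenerate pivot, or when no arc is eligible. Finding an unbounded ray counts as a nondegenerate pivot. The *length* of the stall is its number of degenerate pivots.

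Let $x$ be the flow of $T_0$, and let $k\ge1$ be its number of degenerate arcs; no artificial root arc is counted. Deleting these arcs from $T_0$ leaves $k+1$ *components*. We number them $0,\dots,k$, with the root in component $0$.

## 3 Properties of consecutive degenerate pivots

Contract every component to a node. The arcs with zero flow then form a directed graph $H$ on $\{0,\dots,k\}$, possibly with loops and parallel arcs. The bases with flow $x$ correspond to the spanning trees of $H$. The strongly feasible ones correspond to the *in-trees* $T$, in which each node $v$ has a directed path $P_T(v)$ to $0$.

Give each arc of $H$ the length $\ell(e)=-g_{T_0}(e)$, and put $p_T(v)=\ell(P_T(v))$. The dual values of $T$ equal those of $T_0$ plus $p_T(v)$ throughout component $v$. Hence

$$g_T(e)=p_T(u)-p_T(v)-\ell(e)\qquad\text{for } e=(u,v).\tag{1}$$

**Property 1.** *Let an eligible arc $e=(u,v)$ enter $T$. If $u$ lies on $P_T(v)$, the pivot is nondegenerate. Otherwise it is degenerate, and $e$ replaces the tree arc with tail $u$. In that case $p_T$ falls by $g_T(e)$ on the subtree of $u$ and is unchanged elsewhere.*

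Indeed, the backward zero-flow arcs of the pivot cycle are the arcs of $P_T(u)$ before it meets $P_T(v)$. If there are any, one of them leaves, and only the removal of the first gives an in-tree.

**Property 2.** *Let $W$ be a directed cycle of $H$ with negative length. Starting at $T$ and entering eligible arcs of $W$, we reach a nondegenerate pivot after at most $|W\setminus T|-1\le k$ degenerate pivots.*

By (1), the violations on $W$ sum to $-\ell(W)>0$, so some arc of $W$ is always eligible. The arcs of $W$ have distinct tails, so none leaves in a degenerate pivot. Finally, no tree contains all of $W$. This is the argument of [2].

**Property 3.** *Let $H'$ be a subgraph of $H$ that contains $T$ and has no negative cycle. Let $Z$ be a shortest path in-tree of $H'$. Entering eligible arcs of $Z$, we reach a tree at which no arc of $H'$ is eligible. This takes at most $|Z\setminus T|\le k$ pivots, all degenerate.*

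A nondegenerate pivot would close a negative cycle in $H'$, and again no arc of $Z$ leaves. When no arc of $Z$ is eligible, summing (1) along its paths shows that the current tree paths are shortest in $H'$. Then no arc of $H'$ is eligible.

In particular, $x$ is optimal exactly when $H$ has no negative cycle.

## 4 The least number of consecutive degenerate pivots

Let $\sigma$ be the least length of a stall from $T_0$, over all choices of entering arcs.

**Theorem 4.1** *A deterministic polynomial-time rule that reads all costs produces a stall of length exactly $\sigma$, and $\sigma\le k$. More precisely:*

*(a) If $x$ is not optimal, then*
$$\sigma=\min\{|W\setminus T_0| : W\text{ is a negative directed cycle of }H\}-1.$$
*The whole stall takes $O((\sigma+1)km)$ operations. No shorter stall exists even if strong feasibility is given up.*

*(b) If $x$ is optimal, then $\sigma$ is the minimum of $|Z\setminus T_0|$ over the shortest path in-trees $Z$ of $H$.*

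**Proof.** (a) Take any sequence of degenerate pivots, with any leaving arcs, followed by a nondegenerate pivot. The last pivot cycle has negative cost and no backward arc of zero flow. Its image in $H$ is therefore a negative directed cycle $W$. Each arc of $W\setminus T_0$ entered in some pivot, so at least $|W\setminus T_0|-1$ pivots were degenerate. Property 2, applied to a minimizing cycle, attains this bound.

It remains to find such a cycle. Let $D_j(u,z)$ be the least length of a walk from $u$ to $z$ with at most $j$ arcs outside $T_0$. Arcs of $T_0$ have length zero, so $D_0(u,z)$ is $0$ if $z$ lies on $P_{T_0}(u)$ and is infinite otherwise. With $u^+$ the parent of $u$ in $T_0$,

$$D_j(u,z)=\min\Big\{D_{j-1}(u,z),\ D_j(u^+,z),\ \min_{e=(u,v)\notin T_0}\big(\ell(e)+D_{j-1}(v,z)\big)\Big\},$$

where the middle term is omitted for $u=0$. Treating parents before children, each $j$ takes $O(km)$ operations.

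Stop at the first $j$ for which some $D_j(z,z)$ is negative. The corresponding closed walk splits into cycles. One of them is negative and has at most $j$ arcs outside $T_0$. By the choice of $j$, no negative cycle has fewer.

(b) Every stall ends at an in-tree $Z$ without eligible arcs. By (1), this is a shortest path in-tree, and every arc of $Z\setminus T_0$ has entered. Property 3 attains the resulting lower bound.

To find the best $Z$, compute the distances $d$ to node $0$, and keep the arcs $e=(u,v)$ with $d(u)=\ell(e)+d(v)$. Give weight $0$ to those in $T_0$ and weight $1$ to the others. A minimum weight in-tree can then be found in polynomial time [10]. ∎

## 5 The limits of rules that scan the eligible arcs

We now restrict what a rule learns about the costs. A rule always knows the network, the flow and the basis, and it may use memory and randomness.

**Pricing rule:** at each basis, the rule is told the eligible arcs and their violations.

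**Ordinal rule:** at each basis, the rule is told the eligible arcs, and how the violations compare among eligible arcs whose tails lie in the same component.

Dantzig's rule is a pricing rule. The LRC rule is ordinal, and so is the LRS rule described in [1], which takes the nodes in turn and enters a most violated arc leaving each. Related classes of rules, for other problems, are studied in [9].

Theorem 6.3 of [1] asserts that every arc entered by the rule of that paper belongs to the last tree of the stall. Its proof assumes that the scanned component is adjacent to the root component in that tree, and this may fail.

For example, take nodes $0,1,2$ with $b=0$ and basic arcs $(1,0),(2,0)$ of cost $0$. Add nonbasic arcs $(1,0),(2,0),(1,2)$ of costs $-1,-3,1$. If its array begins with component $1$, the rule enters the arc of cost $-1$. But the only optimal in-tree consists of the other two nonbasic arcs. The next theorem shows that no other scanning order based on ordinal information can repair the bound.

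**Theorem 5.1** *For every $k$ there are a network, a basis $T_0$ with $k$ degenerate arcs, and a family of integer cost vectors with entries $O(k^2)$, each having $\sigma=k$, with the following property. On some member of the family, any given deterministic ordinal rule has a stall of length at least $k(k+1)/2$. On some member, any given randomized ordinal rule has expected stall length at least $k(k+3)/4$.*

**Proof.** Take nodes $0,\dots,k$ with $b=0$, and all arcs $(u,v)$ with $u\ne v$. For each $u\ge1$ add a second arc $a_u$ from $u$ to $0$. These extra arcs form $T_0$.

Put $v_0=0$, and let $v_1,\dots,v_k$ be any ordering of the other nodes. Let $M_i=(k+2)(k+1-i)$. For $i\ge1$ set

$$c(a_{v_i})=M_i+1,\qquad c(v_i,v_j)=\begin{cases}M_i-j,& j\le i-2,\\ 0,& j=i-1,\\ M_1+2,& j>i.\end{cases}$$

The arc $(0,v_k)$ costs $-1$, and the other arcs leaving $0$ cost $1$. The only negative cycle is $0,v_k,\dots,v_1,0$, so $\sigma=k$ by Theorem 4.1.

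Say that a tree is in *state* $t$ if

- each $v_i$ with $1\le i\le t$ uses the arc $(v_i,v_{i-1})$, and
- each $v_i$ with $i>t$ uses $a_{v_i}$ or an arc $(v_i,v_j)$ with $j\le\min(t,i-2)$.

The tree $T_0$ is in state $0$. In a state $t<k$, the nodes $v_0,\dots,v_t$ have dual value zero, and $M_i-k\le\pi(v_i)\le M_i+1$ for $i>t$. Thus

$$M_1+1\ge\pi(v_{t+1})>\dots>\pi(v_k)\ge2.$$

It follows that every eligible arc goes from a node $u\notin\{v_0,\dots,v_t\}$ into this set. For each such $u$, the costs strictly decrease along the sequence $a_u,(u,v_0),\dots,(u,v_t)$. The eligible arcs leaving $u$ are those after its tree arc in this sequence, and their violations increase along it.

So everything an ordinal rule is told in state $t$ is determined by the current tree and $v_1,\dots,v_t$. Every pivot in this state is degenerate. It preserves the state unless $(v_{t+1},v_t)$ enters, which gives state $t+1$.

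The rule must therefore find $v_{t+1}$ among $k-t$ candidates $u$ by entering the arcs $(u,v_t)$ one at a time. Against a deterministic rule, let $v_{t+1}$ be the candidate it would try last. This forces $\sum_{t<k}(k-t)=k(k+1)/2$ pivots. For a uniformly random ordering, any rule needs at least $\sum_{t<k}(k-t+1)/2=k(k+3)/4$ pivots on average. ∎

**Theorem 5.2** *For infinitely many $k$, every pricing rule, even a randomized one, has expected stall length at least $(5/4-o(1))k$ on some instance with $k$ degenerate arcs.*

**Proof.** Take a root, two sets $X_1,X_2$ of $q^2$ nodes each, and two sets $Y_1,Y_2$ of $q$ nodes each. Let $b=0$, and let $T_0$ consist of an arc of cost $0$ from each of these nodes to the root. Thus $k=2q^2+2q$.

For $i=1,2$, add all arcs from $X_i$ to $Y_{3-i}$ with cost $-1$, and all arcs from $Y_i$ to $X_i$ with cost $3$. Choose one arc $(y^*,u^*)$ of cost $3$ uniformly at random, and lower its cost to $0$. Let $X'$ be the set $X_i$ that does not contain $u^*$.

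There is no negative cycle, so the stall ends at a shortest path in-tree. In that tree every node of $X_1\cup X_2$ has changed its arc, and every node of $X'$ uses its arc to $y^*$.

Until $u^*$ changes its arc, the eligible arcs are the arcs of cost $-1$ leaving nodes that have not yet changed theirs. All have violation $1$. Hence, once the random bits of the rule are fixed, it treats $X_1\cup X_2$ in a fixed order, with fixed heads, until it reaches $u^*$.

Each of the $q^4$ pairs in $X_1\times X_2$ has exactly one later member in this order. So on average $q^4/(2q^2)=q^2/2$ nodes of $X'$ precede $u^*$. Given $u^*$, each of them has chosen a head other than $y^*$ with probability $1-1/q$, and must then pivot again. The expected length is at least $2q^2+(q^2-q)/2$. ∎

## 6 The new anti-stalling method

The method has two stages and an integer parameter $R\ge1$. It stops as soon as the stall ends, and starts afresh after each nondegenerate pivot. The first stage makes the eligible arcs sparse on shortest paths. The second is a ratio rule that is fast when they are sparse.

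### 6.1 The list of arcs

We keep a list, which initially contains the arcs of $T_0$ in $H$. A *round* has two steps.

(i) Add all currently eligible arcs to the list.

(ii) If the listed arcs contain a negative cycle, apply Property 2 to it. Otherwise apply Property 3 to the subgraph formed by the list.

Ties are broken in a fixed way. The current tree always consists of listed arcs, so (1) gives the length of a newly listed arc from its violation. Thus a round uses only pricing information. It needs one shortest path computation on the list and makes at most $k$ degenerate pivots. Keeping all violated constraints and solving the restricted problem is familiar from column generation and from Clarkson's algorithm [5].

The **first stage** chooses $r$ uniformly from $\{0,\dots,R-1\}$ and performs $r$ rounds. Let $F$ be the set of arcs that are eligible afterwards, with $F=\emptyset$ if the stall has ended.

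For the analysis only, fix for each $v\ne0$ a shortest *simple* directed path $Q_v$ from $v$ to $0$ in $H$. These paths exist even when $H$ has negative cycles. Put

$$h=\sum_{v=1}^k|Q_v\cap F|.$$

**Theorem 6.1** *The first stage makes at most $k(R-1)/2$ degenerate pivots in expectation, and $\mathbb E\,h\le k^2/R$.*

**Proof.** The first claim follows from $\mathbb E\,r=(R-1)/2$.

Let $F_j$ be the set $F$ obtained when $r=j$. If the stall survives $j$ rounds, the list contains $F_0,\dots,F_{j-1}$, and no listed arc is eligible. So $F_0,\dots,F_{R-1}$ are pairwise disjoint. Therefore $\mathbb E\,|Q_v\cap F|\le|Q_v|/R\le k/R$ for each $v$. ∎

### 6.2 The entering variable rule

At the start of the **second stage**, give weight $w(e)=0$ to every arc outside $F$. On $F$ use one of two choices.

- *Unit weights:* $w(e)=1$.
- *Random weights:* $w(e)=1+\ln(1+mU_e)$, where the $U_e$ are independent and uniform on $[0,1]$. We treat these as exact real numbers.

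The weights stay fixed for the rest of the stall. For the current tree $T$ and an arc $e=(u,v)$, put

$$s_T(v)=w(P_T(v)),\qquad\Delta_T(e)=w(e)+s_T(v)-s_T(u).$$

**Rule.** *Enter an eligible arc that maximizes $g_T(e)/\Delta_T(e)$, breaking ties by index.*

This is a pricing rule, and it takes $O(m)$ operations per pivot. It is the parametric rule of Gass and Saaty [11]. With unit weights it is the parametric shortest path method of Karp and Orlin [13], whose counting argument the next theorem adapts.

Call $T$ *$\lambda$-optimal* if $g_T(e)\le\lambda\Delta_T(e)$ for all arcs $e$ of $H$. With $y=p_T+\lambda s_T$, this says

$$y(u)\le\ell(e)+\lambda w(e)+y(v)\qquad\text{for all }e=(u,v).\tag{2}$$

Equality holds on $T$. So the paths of a $\lambda$-optimal tree are shortest for $\ell+\lambda w$, and every shortest path to $0$ satisfies (2) with equality on all its arcs. Also, no closed walk is negative for $\ell+\lambda w$.

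Let $I$ be the number of degenerate pivots in the second stage. It is finite because $\sum_vp_T(v)$ strictly decreases. Let $\Delta_i$ and $\lambda_i$ be the values of $\Delta_T$ and $g_T/\Delta_T$ for the $i$th entering arc.

**Theorem 6.2** *In the second stage every eligible arc has $\Delta_T(e)>0$, so the rule is well defined. We have $\lambda_1\ge\dots\ge\lambda_I>0$, and the trees before and after pivot $i$ are both $\lambda_i$-optimal. Moreover,*

$$\sum_{i=1}^I\Delta_i\le h\max_e w(e).$$

**Proof.** The first tree contains no arc of $F$, so $s_T=0$ and $\Delta_T=w$. Its eligible arcs are exactly those of $F$. Hence it is $\lambda$-optimal for all large $\lambda$.

Suppose that $T$ is $\lambda$-optimal with $\lambda>0$. Each eligible arc has $0<g_T\le\lambda\Delta_T$. So $\Delta_T>0$ on these arcs, and the largest ratio $\lambda'$ lies in $(0,\lambda]$. Eligible arcs satisfy $g_T\le\lambda'\Delta_T$ by the choice of $\lambda'$. The other arcs have $g_T\le0$, and hence $g_T\le(\lambda'/\lambda)g_T\le\lambda'\Delta_T$. Thus $T$ is $\lambda'$-optimal.

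A degenerate pivot on the chosen arc $e$ lowers $p_T$ by $g_T(e)=\lambda'\Delta_T(e)$ on one subtree, and raises $s_T$ by $\Delta_T(e)$ on the same subtree. So $p_T+\lambda's_T$ is unchanged, and the new tree is $\lambda'$-optimal. The first claims follow by induction.

For the last claim, assume $I\ge1$ and let $T$ be the tree after pivot $I$. For each $v\neq0$,

$$p_T(v)+\lambda_Is_T(v)\le\ell(Q_v)+\lambda_Iw(Q_v)\le p_T(v)+\lambda_Iw(Q_v).$$

The first inequality is $\lambda_I$-optimality, and the second holds because $P_T(v)$ is a simple path. Hence $s_T(v)\le w(Q_v)$. The sum $\sum_vs_T(v)$ starts at zero and grows by at least $\Delta_i$ in pivot $i$. Therefore $\sum_i\Delta_i\le\sum_vw(Q_v)\le h\max_ew(e)$. ∎

We next show that random weights make small values of $\Delta_i$ rare. Random auxiliary objectives are used in [4, 8], and fixing all weights but one is the device of the isolation lemma [15]. Here we use these ideas to bound the sum of the reciprocals $1/\Delta_i$.

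Suppose that the costs are integers of absolute value at most $C$, where $C\ge1$. Put

$$L=1+\ln(m+1),\qquad\Lambda=\ln(nCkL).$$

A random weight lies in $[1,L]$, where its distribution function is $\Phi(z)=(\exp(z-1)-1)/m$. Its density $\varphi$ therefore satisfies

$$\varphi(z)\le\Phi(z)+1/m\qquad\text{for all real }z.\tag{3}$$

Call pivot $i\le I$ *late* if $\lambda_i=\lambda_I$, and *early* otherwise.

**Theorem 6.3** *Let the costs be integers of absolute value at most $C$. Fix the outcome of the first stage, and use random weights. Then almost surely at most $k$ pivots are late, and*

$$\mathbb E\sum_{i\text{ early}}\frac1{\Delta_i}\le2k\Lambda.$$

**Proof.** The violation of an eligible arc is an integer between $1$ and $nC$. We have $\Delta_1\ge1$, so $\lambda_i\le\lambda_1\le nC$. Also $\Delta_i\le kL$, since $\Delta_i$ is at most the weight of a path in the new tree. Thus every $1/\lambda_i$ lies in the interval $K=[1/(nC),\,kL]$, and $\int_Kdt/t=\Lambda$.

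Fix a node $u\ne0$. A *pivot at $u$* is a degenerate pivot of the second stage whose entering arc has tail $u$. It suffices to show that almost surely at most one pivot at $u$ is late, and that the early ones contribute at most $2\Lambda$ to the expectation.

*Step 1: thresholds.* Let $\mathcal S$ be the family of sets $P\cap F$, where $P$ is a simple directed path from $u$ to $0$. It contains $\emptyset$, by the path in the first tree of the stage. For $S\in\mathcal S$, let $a(S)$ be the least length of such a path with $P\cap F=S$, and fix a path $P_S$ attaining it. If $S\ne\emptyset$, let $f(S)$ be the first arc of $F$ on $P_S$. These objects do not depend on the weights.

For $t>0$ put $V_t(S)=t\,a(S)+w(S)$. For each arc $e$ that belongs to some member of $\mathcal S$, define

$$\alpha_e(t)=\min_{S\ni e}\big(V_t(S)-w(e)\big),\qquad\beta_e(t)=\min_{S\not\ni e}V_t(S),\qquad\theta_e=\beta_e-\alpha_e.$$

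Let $J_e$ be the set of $t\in K$ at which the minimum in $\alpha_e(t)$ is attained by some $S$ with $f(S)=e$.

The functions $\alpha_e$ and $\beta_e$ are piecewise linear with finitely many breakpoints, and $J_e$ is a finite union of intervals. None of them depends on $w(e)$. So almost surely, for every $e$, the weight $w(e)$ differs from the values of $\theta_e$ at all breakpoints of $\alpha_e$ and $\beta_e$. We assume this from now on.

*Step 2: each pivot meets a threshold.* Consider a pivot at $u$ with violation $g$, denominator $\Delta$ and ratio $\lambda=1/t$. Let $P$ and $P'$ be the tree paths from $u$ before and after it. Put $S=P\cap F$ and $S'=P'\cap F$.

By Theorem 6.2, both paths are shortest for $\ell+\lambda w$. Hence $\ell(P)=a(S)$, $\ell(P')=a(S')$, and both $S$ and $S'$ minimize $V_t$. Furthermore,

$$a(S)-a(S')=g,\qquad w(S')-w(S)=\Delta=tg>0.$$

So $S'\setminus S$ is not empty. For any $e\in S'\setminus S$, the set $S'$ attains $\alpha_e(t)$ and the set $S$ attains $\beta_e(t)$. Since $V_t(S)=V_t(S')$, we get $w(e)=\theta_e(t)$. By Step 1, $t$ is not a breakpoint, so $\alpha_e'(t)=a(S')$ and $\beta_e'(t)=a(S)$. Thus

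$$\theta_e(t)=w(e),\qquad t\,\theta_e'(t)=\Delta>0.\tag{4}$$

Every minimizer of $V_t$ attains $\alpha_e(t)$ or $\beta_e(t)$, so its $a$-value is one of the two slopes $\alpha_e'(t)$ and $\beta_e'(t)$. Two pivots at $u$ with the same ratio would give three different $a$-values, because $p_T(u)$ never increases and falls at each pivot at $u$. Hence the pivots at $u$ have distinct ratios, and at most one is late.

*Step 3: an early pivot has $f(S')\notin S$.* By Property 1, the common arcs of $P$ and $P'$ form a final segment of both. Since $S'\setminus S\ne\emptyset$, the first arc $e'$ of $F$ on $P'$ comes before this segment. So $e'\notin S$.

Suppose that $e=f(S')$ differs from $e'$. Then $e'$ precedes $e$ on $P'$, while $e$ precedes $e'$ on $P_{S'}$. Follow $P'$ from the tail of $e'$ to the tail of $e$, and return along $P_{S'}$. Both paths are shortest for $\ell+\lambda w$, so (2) holds with equality on this closed walk. Its length for $\ell+\lambda w$ is therefore zero.

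The walk contains $e'$, so its weight is positive. It is thus negative for $\ell+\lambda'w$ whenever $\lambda'<\lambda$. Then no tree is $\lambda'$-optimal, and the pivot is late.

For an early pivot we conclude that $e=f(S')=e'$ lies in $S'\setminus S$. This arc satisfies (4), and $t\in J_e$.

*Step 4: integration.* By Steps 2 and 3, the sum of $1/\Delta$ over the early pivots at $u$ is at most $\sum_eY_e$, where

$$Y_e=\sum_{t\in J_e:\ \theta_e(t)=w(e),\ \theta_e'(t)>0}\ \frac1{t\,\theta_e'(t)}.$$

Condition on all weights except $w(e)$. On each piece where $\theta_e$ is linear and increasing, substitute $z=\theta_e(t)$ in the integral over the value $z$ of $w(e)$. The factor $\theta_e'(t)$ cancels. With (3), the conditional expectation of $Y_e$ is at most

$$\int_{J_e}\varphi(\theta_e(t))\,\frac{dt}t\le\int_{J_e}\Big(\Phi(\theta_e(t))+\frac1m\Big)\frac{dt}t.$$

Here $\Phi(\theta_e(t))$ is the conditional probability that $w(e)<\theta_e(t)$. Removing the conditioning and summing over at most $m$ arcs gives

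$$\mathbb E\sum_eY_e\le\int_K\Big(1+\sum_e\Pr\big[t\in J_e\text{ and }w(e)<\theta_e(t)\big]\Big)\frac{dt}t.$$

If $t\in J_e$ and $w(e)<\theta_e(t)$, then $V_t$ has a minimizer $S$ with $f(S)=e$. For fixed $t$ the minimizer is almost surely unique, because the weights on $F$ are independent and have densities. So the probabilities sum to at most $1$, and the integral is at most $2\Lambda$. ∎

### 6.3 The upper bound on consecutive degenerate pivots

**Theorem 6.4** *The two-stage method is a pricing rule that maintains strongly feasible bases. From any strongly feasible basis with $k$ degenerate arcs, whether or not its flow is optimal, the expected length of the stall is bounded as follows.*

*(a) For real costs, unit weights and $R=\lceil\sqrt{2k}\,\rceil$, it is at most $\sqrt2\,k^{3/2}$.*

*(b) For integer costs of absolute value at most $C$, random weights and $R=\lceil(2L\Lambda k)^{1/3}\rceil$, it is at most*
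$$k+2(L\Lambda)^{1/3}k^{4/3}=O\big(k^{4/3}(\log m\,\log(mC))^{1/3}\big).$$

*(c) For the costs and weights of (b) and $R=1$, it is at most $k+\sqrt{2L\Lambda}\,k^{3/2}$. This version performs no rounds, searches for no cycle, and takes $O(m)$ operations per pivot.*

**Proof.** With unit weights each $\Delta_i$ is a positive integer, so $I\le h$ by Theorem 6.2. By Theorem 6.1, the expected length is at most $k(R-1)/2+k^2/R$. For the value of $R$ in (a), each term is at most $k^{3/2}/\sqrt2$.

With random weights, let $I'$ be the number of early pivots. Theorems 6.1 and 6.2 give $\mathbb E\sum_i\Delta_i\le Lk^2/R$. Apply the Cauchy–Schwarz inequality to the sum over the early pivots, and then to the expectation. With Theorem 6.3, this gives

$$\mathbb E\,I'\le\Big(\mathbb E\sum_{i\text{ early}}\Delta_i\Big)^{1/2}\Big(\mathbb E\sum_{i\text{ early}}\frac1{\Delta_i}\Big)^{1/2}\le k\sqrt{\frac{2L\Lambda k}R}.$$

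Adding the late pivots and the first stage, the expected length is at most

$$k+\frac{k(R-1)}2+k\sqrt{\frac{2L\Lambda k}R}.$$

Taking $R=1$ gives (c). For the value of $R$ in (b), the last two terms total at most $\frac32k(2L\Lambda k)^{1/3}$, and $\frac32\cdot2^{1/3}<2$. Finally, $k<n\le m+1$ gives $\Lambda=O(\log(mC))$. ∎

## 7 Conclusion

When all costs may be read, the bound $k$ on consecutive degenerate pivots can be replaced by the exact minimum for each instance. Ordinal rules cannot do better than order $k^2$ in the worst case. Randomized pricing rules can: the expected length of a stall falls to $O(k^{3/2})$ for real costs, and to $k^{4/3}$ times a factor polylogarithmic in $m$ and $C$ for integer costs bounded by $C$. No pricing rule can guarantee $k$. We leave open whether one can achieve a bound that is linear in $k$ up to logarithmic factors.
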